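# A Short Proof of the Coderivative Formula for the Projection onto the Second-order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the formula of Outrata and Sun for the limiting (Mordukhovich) coderivative of the metric projection onto the second-order cone in $\mathbb{R}^n$, $n\geqslant 2$. One lemma on convex sets covers all nonsmooth points at once, so that neither Jordan algebras nor directional derivatives are needed. The regular coderivative and the B-subdifferential are obtained along the way. For a class of smooth cones containing the $p$-order cones, $1<p<\infty$, the same argument expresses the limiting coderivative in terms of the B-subdifferential.

**Keywords** Second-order cone · Metric projection · Limiting coderivative · Moreau decomposition

**Mathematics Subject Classifications (2020)** Primary: 49J52 · 49J53 · Secondary: 90C31

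## 1 Introduction

Complementarity conditions over the second-order cone

$$\mathcal K^n:=\{z=(z^t,z_n)\in\mathbb R^{n-1}\times\mathbb R \mid z_n\geqslant\|z^t\|\},\qquad n\geqslant 2,$$

can be written as equations involving the metric projection onto $\mathcal K^n$. Their stability is therefore tied to the limiting coderivative of this projection, which was computed by Outrata and Sun [10, Theorem 2]. Their formula is the input for the description of normals to the complementarity set in [14], and it is used in [1] to prove that the Aubin property and strong regularity are equivalent in second-order cone programming. Related formulas are available for circular cones [16], balls and positive cones [7], and isotone projection cones [4].

The proof in [10] draws on four earlier results: Korányi's differentiation formula in Jordan algebras [6], the B-subdifferential of the projection (see [11]), its directional derivative [2], and Shapiro's theorem on Bouligand differentiability [13]. The directional derivative is then dualized separately for each of three types of nonsmooth points.

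Our purpose is to prove the full formula without any of these results. The point is that the projection fails to be smooth only at points of the cone or of its polar. At such points the regular coderivative is determined by a normal cone, for a reason that applies to every closed convex set (Lemma 1). At all other points one differentiates an elementary function. This gives a table of the regular coderivative, and the limiting coderivative is the same table with its strict inequalities relaxed. Section 2 contains this proof, and Section 3 applies it to other smooth cones.

The idea behind Lemma 1 has predecessors. It is a dual form of Zarantonello's result [15] that, at a point of a convex set, the directional derivative of the projection is the projection onto the tangent cone. For polyhedral sets it is contained in the work of Dontchev and Rockafellar [3]. The splitting in its proof is used at the vertex in [10, Theorem 1(iv)], and the passage from regular to limiting coderivatives is also the one taken there. The simplification comes from using that splitting at every nonsmooth point, directly on the increments of the projection.

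We use the Euclidean norm and inner product. (The factor 2 in the inner product of [10, Section 2] affects none of the formulas.) The polar of a cone $K$ is $K^\circ$, the normal cone to a closed convex set $\Omega$ at $x\in\Omega$ is $N_\Omega(x)$, and $[x,y]$ is a line segment. We write $\varphi(h)\leqslant o(\|h\|)$ if $\limsup_{h\to0}\varphi(h)/\|h\|\leqslant0$.

Besides the identity $(\mathcal K^n)^\circ=-\mathcal K^n$, two textbook facts are needed.

- The map $\operatorname{Proj}_\Omega$ is nonexpansive, and $x=\operatorname{Proj}_\Omega(y)$ if and only if $x\in\Omega$ and $y-x\in N_\Omega(x)$.
- (Moreau [9]) For a closed convex cone $K$, the vectors $\operatorname{Proj}_K(y)$ and $\operatorname{Proj}_{K^\circ}(y)$ form the unique decomposition of $y$ into orthogonal summands from $K$ and $K^\circ$.

Finally, we recall the definitions from [8, 12] in the form they take for a Lipschitz map $F:\mathbb R^n\to\mathbb R^n$. The *regular coderivative* is given by

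$$v\in\widehat D^*F(z)(u)\iff\langle v,h\rangle-\langle u,F(z+h)-F(z)\rangle\leqslant o(\|h\|).\tag{1.1}$$

Thus $\widehat D^*F(z)(u)=\{F'(z)^Tu\}$ if $F$ is differentiable at $z$. The *limiting coderivative* is given by

$$\{(z,u,v)\mid v\in D^*F(z)(u)\}=\operatorname{cl}\{(z,u,v)\mid v\in\widehat D^*F(z)(u)\}.\tag{1.2}$$

The *B-subdifferential* $\bar\partial_BF(z)$ consists of all limits of $F'(z_k)$ along sequences $z_k\to z$ of points where $F$ is differentiable.

## 2 Derivation of the Coderivative

We begin with the lemma that handles the nonsmooth points.

**Lemma 1** *Let $\Omega\subset\mathbb R^n$ be closed and convex, let $z\in\Omega$, and split each $h\in\mathbb R^n$ into*

$$P(h):=\operatorname{Proj}_\Omega(z+h)-z\quad\text{and}\quad Q(h):=h-P(h).$$

(i) *For $a,b\in\mathbb R^n$,*

$$\langle a,P(h)\rangle+\langle b,Q(h)\rangle\leqslant o(\|h\|)\iff a\in N_\Omega(z),\ \ b\in N_\Omega(z)^\circ.$$

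(ii) *If $\operatorname{int}\Omega\neq\emptyset$ and $z\in\operatorname{bd}\Omega$, then $\operatorname{Proj}_\Omega$ is not differentiable at $z$.*

*Proof* We have $(P(h),Q(h))=(h,0)$ for $h\in\Omega-z$, and $(P(h),Q(h))=(0,h)$ for $h\in N_\Omega(z)$. Letting $h\to0$ along segments in these two convex sets gives "$\Rightarrow$" in (i). It also gives (ii): a derivative would fix $\Omega-z$ pointwise, and so be the identity, yet it would annihilate $N_\Omega(z)\ne\{0\}$.

For "$\Leftarrow$", note that $\langle a,P(h)\rangle\leqslant0$ because $z+P(h)\in\Omega$. Suppose that $\langle b,Q(h_k)\rangle>\varepsilon\|h_k\|$ for some $\varepsilon>0$ and $h_k\to0$. Since $\|Q(h_k)\|=\operatorname{dist}(z+h_k,\Omega)\leqslant\|h_k\|$, the unit vectors $\nu_k:=Q(h_k)/\|Q(h_k)\|$ satisfy $\langle b,\nu_k\rangle>\varepsilon$. They are normal to $\Omega$ at the points $z+P(h_k)\to z$. Hence any cluster point $\nu$ lies in $N_\Omega(z)$ and satisfies $\langle b,\nu\rangle\geqslant\varepsilon$, contrary to $b\in N_\Omega(z)^\circ$. □

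Let $K$ be a closed convex cone and $S:=\operatorname{Proj}_K=I-\operatorname{Proj}_{K^\circ}$. If $z\in K$, take $\Omega=K$. Then $S(z+h)-S(z)=P(h)$, and the expression in (1.1) is $\langle v-u,P(h)\rangle+\langle v,Q(h)\rangle$. If $z\in K^\circ$, take $\Omega=K^\circ$. Then $S(z+h)-S(z)=Q(h)$, and the expression is $\langle v,P(h)\rangle+\langle v-u,Q(h)\rangle$. Lemma 1(i) therefore yields

$$\widehat D^*S(z)(u)=\begin{cases}\{v\mid v-u\in N_K(z),\ v\in N_K(z)^\circ\}&\text{if } z\in K,\\[2pt] \{v\mid v\in N_{K^\circ}(z),\ v-u\in N_{K^\circ}(z)^\circ\}&\text{if } z\in K^\circ.\end{cases}\tag{2.1}$$

In the rest of this section $K=\mathcal K^n$, and $w$ always denotes a unit vector of $\mathbb R^{n-1}$. Put

$$c_1(w):=\tfrac12(-w,1),\qquad c_2(w):=\tfrac12(w,1),\qquad M(w,s):=\frac12\begin{bmatrix}I+s(I-ww^T)&w\\ w^T&1\end{bmatrix},$$

and

$$\begin{aligned}E_1(w,u)&:=\{v\mid u-v\in\mathbb R_+c_1(w),\ \langle v,c_1(w)\rangle\geqslant0\},\\ E_2(w,u)&:=\{v\mid v\in\mathbb R_+c_2(w),\ \langle u-v,c_2(w)\rangle\geqslant0\}.\end{aligned}$$

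**Theorem 1** *The regular coderivative of $S=\operatorname{Proj}_{\mathcal K^n}$ is given by the following table.*

| | Position of $z$ | $\widehat D^*S(z)(u)$ |
|---|---|---|
| (a) | $z\in\operatorname{int}\mathcal K^n$ | $\{u\}$ |
| (b) | $z\in-\operatorname{int}\mathcal K^n$ | $\{0\}$ |
| (c) | $z=r(w,s)$, $r>0$, $-1<s<1$ | $\{M(w,s)u\}$ |
| (d) | $z=r(w,1)$, $r>0$ | $E_1(w,u)$ |
| (e) | $z=r(w,-1)$, $r>0$ | $E_2(w,u)$ |
| (f) | $z=0$ | $\mathcal K^n\cap(u-\mathcal K^n)$ |

*Moreover, $S$ is differentiable exactly at the points in* (a), (b), (c), *with derivative $I$, $0$, $M(w,s)$, respectively.*

*Proof* Every line except (c) is an instance of (2.1). Indeed, $N_K(z)$ equals $\{0\}$ in (a), $-\mathbb R_+c_1(w)$ in (d), and $-\mathcal K^n$ in (f), while $N_{K^\circ}(z)$ equals $\{0\}$ in (b) and $\mathbb R_+c_2(w)$ in (e).

In (c), the Moreau decomposition is $z=r(1+s)c_2(w)-r(1-s)c_1(w)$. Hence, on this open region,

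$$S(z)=\tfrac12\big(z^t+z_nw,\ r+z_n\big),\qquad r=\|z^t\|,\quad w=z^t/r.$$

The derivatives of $r$ and $w$ with respect to $z^t$ are $w^T$ and $(I-ww^T)/r$. So $S'(z)$ is the symmetric matrix $M(w,s)$.

Finally, $S$ is locally the identity in (a) and locally zero in (b). By Lemma 1(ii), applied to $K$ or $K^\circ$, it is not differentiable in (d)–(f). □

We can now prove the main result.

**Theorem 2** (Outrata and Sun [10]) *Let $S=\operatorname{Proj}_{\mathcal K^n}$ and $z,u\in\mathbb R^n$.*

(i) *If $|z_n|\ne\|z^t\|$, then $D^*S(z)(u)=\{S'(z)u\}=\bar\partial_BS(z)u$.*

(ii) *If $z=r(w,1)$ with $r>0$, then $\bar\partial_BS(z)=\{I,M(w,1)\}$ and*

$$D^*S(z)(u)=\bar\partial_BS(z)u\ \cup\ E_1(w,u).$$

(iii) *If $z=r(w,-1)$ with $r>0$, then $\bar\partial_BS(z)=\{0,M(w,-1)\}$ and*

$$D^*S(z)(u)=\bar\partial_BS(z)u\ \cup\ E_2(w,u).$$

(iv) *At the vertex, $\bar\partial_BS(0)=\{I,0\}\cup\{M(w,s)\mid\|w\|=1,\ |s|\leqslant1\}$ and*

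$$D^*S(0)(u)=\bar\partial_BS(0)u\ \cup\ \big(\mathcal K^n\cap(u-\mathcal K^n)\big)\ \cup\bigcup_{\|w\|=1}\big(E_1(w,u)\cup E_2(w,u)\big).$$

*Proof* Each line of the table describes a set of triples $(z,u,v)$, and by (1.2) we must take the closures of these six sets. This amounts to relaxing the conditions on $z$: drop "int", and allow $r\geqslant0$ and $-1\leqslant s\leqslant1$. Indeed, each relaxed set is closed, because $r=\|z^t\|$, the parameters $w,s$ range over compact sets, and the relaxed conditions are preserved under limits. Conversely, every triple in a relaxed set is a limit of triples in the original one. To see this, keep $u$ and $w$ fixed and perturb $z$; the vector $v$ stays fixed too, except in (c), where it depends continuously on $s$.

The same argument, applied to the pairs $(z,S'(z))$, shows that $\bar\partial_BS(z)$ consists of the matrices $I$, $0$, $M(w,s)$ from those relaxed lines (a)–(c) that admit $z$. These three lines thus contribute $\bar\partial_BS(z)u$.

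It remains to read off which relaxed lines admit $z$. In (i), only its own line does. In (ii) they are (a), (c) with $s=1$, and (d). In (iii) they are (b), (c) with $s=-1$, and (e). In both cases $w=z^t/\|z^t\|$. The vertex is admitted by all six lines, with $r=0$ and arbitrary $w$ and $s$. □

To match the notation of [10], note that $\det(z)=z_n^2-\|z^t\|^2$, that the parameter $\alpha$ there is $(1+s)/2$, and that both $c_1(w)$ and $c_2(w)$ range over the set called $C$ there. Theorems 1 and 2 above thus contain Lemma 1 and Theorems 1 and 2 of [10]. The reformulations in [10, Theorems 3 and 4] follow by inserting the next statement into Theorem 2.

**Theorem 3** *If $\langle u,c_i(w)\rangle<0$, then $E_i(w,u)=\emptyset$, $i=1,2$. Otherwise, respectively,*

$$E_1(w,u)=[u,M(w,1)u],\qquad E_2(w,u)=[0,M(w,-1)u].$$

*Proof* Write $c_i=c_i(w)$. Since $\|c_i\|^2=1/2$, the sets $E_1$ and $E_2$ consist of the points $u-\tau c_1$ and $\tau c_2$, respectively, with $0\leqslant\tau\leqslant2\langle u,c_i\rangle$. Now use $M(w,1)=I-2c_1c_1^T$ and $M(w,-1)=2c_2c_2^T$. □

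## 3 Other Smooth Cones

The explicit form of the projection was used only in line (c) of the table. If the B-subdifferential is left unevaluated, the proof works for cones whose projection has no closed form. Denote by

$$B(u):=\{v\mid\langle v,u-v\rangle\geqslant0\}$$

the ball with diameter $[0,u]$.

**Theorem 4** *Let $K\subset\mathbb R^n$, $n\geqslant2$, be a closed convex cone and $S=\operatorname{Proj}_K$. Assume that both $K$ and $K^\circ$ have nonempty interior and have a ray as normal cone at each nonzero boundary point. Assume also that at least one of $\operatorname{bd}K\setminus\{0\}$ and $\operatorname{bd}K^\circ\setminus\{0\}$ is a $C^2$ hypersurface. Then, for all $u\in\mathbb R^n$ and $z\neq0$,*

$$D^*S(z)(u)=\bar\partial_BS(z)u\ \cup\ \widehat D^*S(z)(u),\tag{3.1}$$

*where the last set is given by* (2.1) *on $K\cup K^\circ$ and equals $\{S'(z)u\}$ elsewhere. At the vertex,*

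$$D^*S(0)(u)=\bar\partial_BS(0)u\ \cup\ \big(K\cap(u+K^\circ)\big)\ \cup\ \Big(B(u)\cap\big(\operatorname{bd}K\cup(u+\operatorname{bd}K^\circ)\big)\Big).\tag{3.2}$$

*Proof* For $x\in\Sigma:=\operatorname{bd}K\setminus\{0\}$, let $\nu(x)$ be the unit vector in $N_K(x)$. The map $\nu$ is invariant under positive scaling. It is continuous because limits of normals are normals.

We first show, by a classical argument (cf. [5]), that $S$ is $C^1$ with symmetric derivative outside $K\cup K^\circ$. Since $S=I-\operatorname{Proj}_{K^\circ}$, we may assume for this step that $\Sigma$ is $C^2$. Each point outside $K\cup K^\circ$ has the form $x+\tau\nu(x)$ with $x\in\Sigma$ and $\tau>0$, and $S(x+\tau\nu(x))=x$. The derivative of this parametrization is

$$(h,\sigma)\mapsto(I+\tau\nu'(x))h+\sigma\nu(x),\qquad h\perp\nu(x),\ \sigma\in\mathbb R.$$

It is invertible, because $\nu'(x)$ is symmetric and, by convexity, positive semidefinite on $\nu(x)^\perp$. By the inverse function theorem, $S$ is $C^1$ there. Its derivative equals $(I+\tau\nu'(x))^{-1}$ on $\nu(x)^\perp$ and vanishes on $\nu(x)$, so it is symmetric.

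By Lemma 1(ii), $S$ is therefore differentiable exactly off $\operatorname{bd}K\cup\operatorname{bd}K^\circ$. Since $\|S'\|\leqslant1$, these points contribute exactly $\bar\partial_BS(z)u$ to the closure in (1.2). By (2.1), the vertex contributes $K\cap(u+K^\circ)$, and the points of $\Sigma$ give the triples with

$$z=rx,\quad r>0,\quad x\in\Sigma,\quad\|x\|=1,\qquad v-u\in\mathbb R_+\nu(x),\quad\langle v,\nu(x)\rangle\leqslant0.$$

As in Theorem 2, taking the closure only adds the value $r=0$. The same holds for $\operatorname{bd}K^\circ\setminus\{0\}$, with $v$ and $v-u$ interchanged. This proves (3.1).

For $x\in K$ and $y\in K^\circ$, both $y\in N_K(x)$ and $x\in N_{K^\circ}(y)$ mean that $\langle x,y\rangle=0$. Hence the rays $\mathbb R_+\nu(x)$, $x\in\Sigma$, fill out $\operatorname{bd}K^\circ$. A vector $v\ne u$ thus occurs above with $r=0$ exactly when $v-u\in\operatorname{bd}K^\circ$ and $v\in B(u)$. Symmetrically, $\operatorname{bd}K^\circ\setminus\{0\}$ contributes a vector $v\neq0$ exactly when $v\in\operatorname{bd}K\cap B(u)$. The excluded vectors $u$ and $0$ belong to $\bar\partial_BS(0)u$, since both cones have interior points. This proves (3.2). □

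*Example 1* Let $K=\{z\mid z_n\geqslant\|z^t\|_p\}$ with $1<p<\infty$. Then $-K^\circ$ is the cone of the same type with the conjugate exponent $q$. Both norms are $C^1$ away from the origin, and the one with exponent at least 2 is $C^2$ there. So Theorem 4 applies. It also applies to every image of $\mathcal K^n$ under an invertible linear map, and in particular to the circular cones treated in [16].

## 4 Conclusion

The formula of Outrata and Sun follows from one lemma on convex sets, one elementary Jacobian and one closure operation. The proof works because the projection is smooth outside the cone and its polar, and for this reason it extends to the cones of Theorem 4. It does not cover the cone of positive semidefinite matrices of order at least three, whose projection has further nonsmooth points.
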